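# Principal components and mean Kullback convergence curves for log-concave targets in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chauveau and Vandekerkhove proposed to monitor a high-dimensional sampler through the Kullback divergence of a few principal components. We justify this proposal for the Langevin diffusion of any smooth log-concave target whose potential has a bounded Hessian. Throughout, the divergence is averaged over a starting point drawn from the target. We first show that the covariance spectrum determines the whole convergence curve: it is the curve of the Gaussian with the same covariance, up to universal constants and a factor $\log\log d$ in time. Next, if $k$ principal components carry half of the inertia, they give the convergence time to any small accuracy up to a factor of order $\log\log k$, whatever the dimension. For fixed $k$ and accuracy, this factor tends to one when the eigenvalues satisfy $\lambda_{k+1}\log d=o(\lambda_1)$. A weaker comparison is proved for random walk Metropolis-Hastings with small steps. The proofs use the recent Kannan-Lovász-Simonovits and slicing theorems, and a new inequality for matrix fields which involves the entire covariance spectrum.

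**keywords.** Convergence diagnostic, Kullback divergence, Langevin diffusion, log-concave density, Metropolis-Hastings algorithm, principal component analysis, stochastic localization.

## 1 Introduction

The output of a Markov Chain Monte Carlo (MCMC) algorithm becomes usable once its marginal law $p^t$ is close to the target density $f$ on $\mathbb R^d$. Chauveau and Vandekerkhove (2013, 2020) follow this convergence through the curve

$$t\mapsto\mathcal K(p^t,f)=\int p^t\log\frac{p^t}{f},$$

which they estimate from parallel chains. Nonparametric estimates of $\mathcal K$ deteriorate as $d$ grows. The remedy in Section 6 of their 2020 paper is to run a Principal Component Analysis (PCA) of the target, project the chains on the first $k$ axes, and estimate the divergence there.

Projection can only decrease a divergence, so this diagnostic may announce convergence too early. On one Gaussian example in dimension 50, they observed that it does not. This raises two questions.

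**(Q1)** How much of the convergence curve is determined by the eigenvalues of the PCA?

**(Q2)** When do the first $k$ principal components give the right convergence time?

Two restrictions are needed. A direction of small variance can separate two modes, so we take $f$ log-concave. Even for a Gaussian target, a start far out along a discarded axis is invisible after projection, so we average over starting points drawn from $f$. Our standing assumption is the following.

**(A)** $f=e^{-V}$, where $V$ is convex and $C^\infty$, and $H=\nabla^2V$ is bounded.

The bound on $H$ enters no estimate before Section 5. We choose orthonormal coordinates in which $f$ is centered, with covariance $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d$. The projection on the first $k$ coordinates is $\Pi_k$. Our reference sampler is the Langevin diffusion

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,$$

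with semigroup $P_t$, and law $p_x^t$ at time $t$ when started from $x$. Its *mean Kullback curve* on $k$ components is

$$K_k(t)=\int\mathcal K(\Pi_kp_x^t,\Pi_kf)\,f(x)\,dx=I(X_0;\Pi_kX_t),\qquad X_0\sim f, \tag{1}$$

where $I$ denotes mutual information. It is nonincreasing in $t$ and nondecreasing in $k$, and $K_d$ is the full curve. By Markov's inequality, upper bounds on $K_d$ or $K_d-K_k$ also give bounds for most starting points. The convergence time seen on $k$ components is

$$T_k(\varepsilon)=\inf\{t>0:\ K_k(t)\le\varepsilon\}.$$

Section 2 reviews earlier work. Section 3 addresses (Q1), and Section 4 addresses (Q2). Section 5 treats the Random Walk Metropolis-Hastings (RWMH) algorithm. The geometric inequality behind the upper bounds is proved in the Appendix.

## 2 Problem review and objectives

Two lines of earlier work bear on these questions.

**Step 1: a single rate.** The Kannan-Lovász-Simonovits (KLS) conjecture, proved in 2026, identifies the relaxation time of the diffusion with $\lambda_1$, up to a constant. This describes the limit $t\to\infty$. From an initial density bounded by $e^bf$, it gives a convergence time of order $\lambda_1(b+\log(1/\varepsilon))$, and $b$ is typically proportional to $d$ for a concentrated start. A logarithmic Sobolev inequality improves $b$ to $\log b$. Its constant is governed by the subgaussian parameter of $f$ (OpenAI, 2026), which the covariance does not control and which may be infinite.

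The closest work on the curve (1) is Liang et al. (2024, Theorem 2). They prove

$$K_d(t)\le\frac{\mathrm{tr}\,\Sigma}{2t} \tag{2}$$

for log-concave targets, and $K_d(t)\le a\,\mathrm{tr}\,\Sigma/(e^{2at}-1)$ when $H\succeq aI$. Neither bound says which components are still out of equilibrium at time $t$.

**Step 2: slow and fast variables.** Two-scale methods (Grunewald et al., 2009; Legoll and Lelièvre, 2010) control the divergence that a projection misses. They assume a logarithmic Sobolev inequality for all conditional laws of the discarded variables. A small $\lambda_{k+1}$ does not provide one. For $V(x)=(1+x_1^2/a^2+x_2^2)^{1/2}$ plus a constant, the conditional laws of $x_2$ have exponential tails and unbounded variances, however large $a$ is. Matsui Smola (2026) also stresses that the unmonitored part of the error requires separate information.

The present work shows that, for log-concave targets, the PCA eigenvalues supply this information. We obtain:

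1. a two-sided comparison of $K_d$ with the Gaussian curve, at all times (Theorem 1);
2. a comparison of $T_k$ with $T_d$ that does not involve $d$ (Theorem 2), and a bound on $K_d-K_k$ in terms of the first discarded eigenvalue (Theorem 3);
3. a bound for RWMH in which $b$ contributes an additive term, instead of multiplying the relaxation time (Theorem 4).

**Notation and quoted results.** The letters $c,C$ denote positive universal constants that may change from line to line. For a matrix, $|M|$ is the Hilbert-Schmidt norm and $\|M\|$ the operator norm. We write $h(p)=-\int p\log p$, and

$$\ell_k=\log\log(16k)\ge1,\qquad N(s)=\#\{i:\lambda_i>s\}.$$

We use three results on log-concave laws with densities on $\mathbb R^n$.

**(R1)** There is a universal $\kappa\ge1$ such that $\mathrm{Var}_\nu(\varphi)\le\kappa\|\mathrm{Cov}(\nu)\|\int|\nabla\varphi|^2d\nu$ for all locally Lipschitz $\varphi\in L^2(\nu)$. This is the KLS theorem. See Bizeul et al. (2026, Theorem 1.1), who build on a criterion of Song and Zhang, and Balasubramanian and Kasiviswanathan (2026).

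**(R2)** If $p$ has covariance $A$, then $\sup p\le C^n(\det A)^{-1/2}$. Hence $h(p)\ge\frac12\log\det A-Cn$. This is the slicing theorem of Klartag and Lehec (2025).

**(R3)** If $Y_0,Y_1$ are coupled optimally for the quadratic cost, then $u\mapsto\exp\big(h((1-u)Y_0+uY_1)/n\big)$ is concave on $[0,1]$ (McCann, 1997; Erbar et al., 2015).

We set $\varepsilon_0=(4\kappa)^{-2}$.

## 3 Kullback curves and covariance spectrum

For a Gaussian target, the curve (1) equals

$$G_k(t)=-\frac12\sum_{i=1}^k\log\big(1-e^{-2t/\lambda_i}\big).$$

**Theorem 1.** *Under (A), for all $t>0$ and $1\le k\le d$,*

$$c\,G_k(4t)\le K_k(t)\le K_d(t)\le C\,G_d(ct/\ell_d). \tag{3}$$

*Moreover, for $0<\varepsilon\le\varepsilon_0$,*

$$\frac18\max_{i\le k}\lambda_i\log\frac i\varepsilon\ \le\ T_k(\varepsilon)\ \le\ T_d(\varepsilon)\ \le\ C\Big(\lambda_1\log\frac1\varepsilon+\sum_{i=1}^d\frac{\lambda_i}{i}\Big). \tag{4}$$

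For $k=d$, the two ends of (4) always agree within a factor $C\ell_d$. For isotropic targets both are of order $\log(d/\varepsilon)$. If $\lambda_i\le\lambda_1i^{-a}$ with $a>0$ fixed, both are of order $\lambda_1\log(1/\varepsilon)$. The rest of this section proves the theorem.

### 3.1 From entropy to the derivative of the flow

Let $J_t$ be the derivative of $X_t$ with respect to its starting point. It solves $J_t'=-H(X_t)J_t$ with $J_0=I$. Since $H\succeq0$, the length $|J_tv|$ is nonincreasing for every vector $v$. Put

$$D(t)=\mathbb E|J_t|^2,\qquad X_0\sim f.$$

This function is nonincreasing, with $D(0)=d$. Informally, it counts the directions in which the starting point is still remembered.

For $\varphi\ge0$, write

$$\mathrm{Ent}(\varphi)=\int\varphi\log\frac{\varphi}{\int\varphi f}\,f,\qquad \mathcal F(\varphi)=\int\frac{|\nabla\varphi|^2}{\varphi}\,f.$$

For bounded $\varphi$, we have $\frac d{dt}\mathrm{Ent}(P_t\varphi)=-\mathcal F(P_t\varphi)$ and $\mathrm{Ent}(P_t\varphi)\to0$. Convexity of $V$ makes $\mathcal F(P_t\varphi)$ nonincreasing (Bakry et al., 2014, Chapter 5).

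**Lemma 1.** *Under (A):*

*(i) For any finite Borel partition $(E_j)$ of $\mathbb R^d$, $\ \sum_j\mathcal F(P_t\mathbf 1_{E_j})\le D(t/2)/t$.*

*(ii) $K_d$ is convex, and $K_d(t)\le\int_t^\infty D(u/2)\,du/u$.*

*(iii) Let $\varphi_j\ge0$ be finitely many Lipschitz functions with $\sum_j\varphi_j\le m$. For every $\tau>0$,*

$$\sum_j\mathrm{Ent}(\varphi_j)\le\tau\sum_j\mathcal F(\varphi_j)+mK_d(\tau).$$

*Proof.* (i) Bismut's formula (Elworthy and Li, 1994) states that, for bounded $\varphi$,

$$\nabla P_t\varphi(x)=\mathbb E_x[\varphi(X_t)\Lambda],\qquad\Lambda=\frac{\sqrt2}{t}\int_{t/2}^tJ_u^\top dB_u.$$

By Cauchy-Schwarz, $|\nabla P_t\mathbf 1_{E_j}|^2\le P_t\mathbf 1_{E_j}\cdot\mathbb E_x[\mathbf 1_{E_j}(X_t)|\Lambda|^2]$. The sum in (i) is therefore at most $\mathbb E|\Lambda|^2\le D(t/2)/t$.

(ii) Let $\Xi$ be the index of the cell containing $X_0$. By reversibility, $\mathbb P(\Xi=j\mid X_t)=P_t\mathbf 1_{E_j}(X_t)$. Hence

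$$I(\Xi;X_t)=\sum_j\mathrm{Ent}(P_t\mathbf 1_{E_j})=\int_t^\infty\sum_j\mathcal F(P_u\mathbf 1_{E_j})\,du. \tag{5}$$

This is convex in $t$, and its supremum over finite partitions is $K_d(t)$. The bound follows from (i).

(iii) We have $\mathrm{Ent}(\varphi_j)\le\tau\mathcal F(\varphi_j)+\mathrm{Ent}(P_\tau\varphi_j)$. Since $(P_\tau\varphi_j)f=\int p_x^\tau\varphi_j(x)f(x)dx$, convexity of $\mathcal K$ gives

$$\mathrm{Ent}(P_\tau\varphi_j)\le\int\mathcal K(p_x^\tau,f)\varphi_j(x)f(x)\,dx.$$

Now sum over $j$. □

### 3.2 The upper bounds

For a field $M$ of symmetric $d\times d$ matrices, define

$$\mathcal E(M)=\int\big(|\nabla M|^2+2\,\mathrm{tr}(MHM)\big)f.$$

The next inequality is the main ingredient. It bounds $M$ by its energy at any chosen scale $s$, and each eigenvalue above $s$ costs only a constant, however large it is.

**Proposition 1.** *There is a universal $C_0\ge1$ with the following property. Under (A), if $M$ has entries in the Sobolev space $H^1(f)$ and $\|M(x)\|\le1$ for all $x$, then*

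$$\int|M|^2f\le C_0\,s\,\mathcal E(M)+C_0N(s)\qquad\text{for all }s>0.$$

The proof is in the Appendix. We apply it to $M_t(x)=\mathbb E_x[J_t^\top J_t]$, which satisfies $0\preceq M_t\preceq I$. By the Feynman-Kac formula, $M_t=e^{-t\mathcal L}I$, where

$$\mathcal LM=-\Delta M+\nabla V\cdot\nabla M+HM+MH$$

is the self-adjoint operator associated with $\mathcal E$. Therefore

$$D(t)=\langle I,e^{-t\mathcal L}I\rangle=\int|M_{t/2}|^2f,\qquad D'(t)=-\mathcal E(M_{t/2}).$$

Proposition 1 gives

$$D(t)\le-C_0sD'(t)+C_0N(s)\qquad(s,t>0), \tag{6}$$

and, after integration,

$$D(t+u)\le C_0N(s)+e^{-u/(C_0s)}D(t)\qquad(t,u\ge0). \tag{7}$$

We now adapt $s$ to the current value of $D$. Set $\lambda(x)=\lambda_{\lceil x\rceil}$ for $0<x\le d$ and $\lambda(x)=0$ for $x>d$, and let

$$\Theta(y)=\int_y^\infty\lambda(x)\frac{dx}x.$$

Put $x(t)=D(t)/(2C_0)\in(0,d]$. Since $N(\lambda(x))\le x$, the choice $s=\lambda(x(t))$ in (6) gives $x\le-2C_0\lambda(x)x'$. Thus $\Theta(x(t))\ge t/(2C_0)$, and so

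$$t>2C_0\Theta(y)\quad\Longrightarrow\quad D(t)\le2C_0y. \tag{8}$$

*Upper bound in (4).* Take $s=\lambda_1$ in (7), so that $N(s)=0$. Lemma 1(ii) then gives $K_d(2t)\le C_0\lambda_1D(t)/t$. Let $y=\varepsilon/(2C_0)$, for which

$$\lambda_1\le\Theta(y)\le\lambda_1\log(1/y)+2\sum_i\lambda_i/i.$$

For $t=3C_0\Theta(y)$, (8) yields $K_d(2t)\le\varepsilon$.

*Upper bound in (3).* Fix $u>0$ and let $y=\sum_ie^{-u/\lambda_i}$. We claim that $\Theta(ey)\le2u\ell_d$. This is trivial if $ey\ge d$, so assume $ey<d$.

Since $ie^{-u/\lambda_i}\le y$, we have $\lambda(x)\le u/\log(x/y)$ for $x>y$. If $y\ge1/(2d)$, this gives

$$\Theta(ey)\le u\log\log(d/y)\le2u\ell_d.$$

If $y<1/(2d)$, then $\lambda_1\le u/\log(1/y)$, and $\Theta(ey)\le\lambda_1\log(d/y)\le2u$. This proves the claim.

By (8) with $t=5C_0\ell_du$,

$$D(t)\le C\sum_ie^{-ct/(\ell_d\lambda_i)}.$$

We conclude with Lemma 1(ii) and the inequality $\int_a^\infty e^{-v}dv/v\le-\log(1-e^{-a})$.

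### 3.3 The lower bounds

**Lemma 2.** *Let $U$ be a centered log-concave vector in $\mathbb R^n$ with identity covariance. Let $\Xi$ be a random variable such that $\mathbb E|U-\mathbb E[U\mid\Xi]|^2\le n(1-\rho)$, with $\rho\in[0,1]$. Then $I(\Xi;U)\ge n\rho^2/(4\kappa)$.*

*Proof.* Let $U_v=\sqrt v\,U+\xi$, with $\xi$ an independent standard Gaussian vector. We first use the Poincaré argument of Klartag and Ordentlich (2025). Fix a coordinate $U^{(i)}$, and put

$$g(y)=\mathbb E[U^{(i)}\mid U_v=y],\qquad \varphi(x)=\mathbb Eg(\sqrt v\,x+\xi).$$

Then $\nabla\varphi(x)=\sqrt v\,\mathbb E[g(\sqrt v\,x+\xi)\xi]$, so $\mathbb E|\nabla\varphi(U)|^2\le v\,\mathbb Eg(U_v)^2$. By (R1),

$$\mathbb Eg(U_v)^2=\mathbb E[U^{(i)}\varphi(U)]\le\big(\kappa v\,\mathbb Eg(U_v)^2\big)^{1/2}.$$

Hence $\mathbb E|U-\mathbb E[U\mid U_v]|^2\ge n(1-\kappa v)$.

By Guo et al. (2005), the left side equals $2\frac d{dv}I(U;U_v)$. Their identity, applied conditionally on $\Xi$, also gives $I(U;U_v\mid\Xi)\le nv(1-\rho)/2$. Therefore

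$$I(\Xi;U)\ge I(\Xi;U_v)=I(U;U_v)-I(U;U_v\mid\Xi)\ge\frac n2\Big(v\rho-\frac{\kappa v^2}2\Big).$$

Take $v=\rho/\kappa$. □

The function $e_i(x)=x_i/\sqrt{\lambda_i}$ has norm one in $L^2(f)$ and Dirichlet energy $1/\lambda_i$. Jensen's inequality for its spectral measure gives $\int(P_te_i)^2f\ge e^{-2t/\lambda_i}$. Apply Lemma 2 to $U=(e_i(X_t))_{i\le n}$ and $\Xi=X_0$, for each $n\le k$. We obtain

$$K_k(t)\ge\frac m{4\kappa},\qquad m=\max_{n\le k}ne^{-4t/\lambda_n}. \tag{9}$$

Since $4\kappa\varepsilon\le\sqrt\varepsilon$ for $\varepsilon\le\varepsilon_0$, this proves the lower bound in (4). It also gives

$$\sum_{i\le k}e^{-8t/\lambda_i}\le\sum_{i\ge1}\min(1,m^2/i^2)\le2m\le8\kappa K_k(t). \tag{10}$$

For small times, note that each coordinate of $X_t-X_0$ has second moment $2\langle x_i,(I-P_t)x_i\rangle\le2t$. Gaussians maximize entropy under a second moment constraint, so (R2) yields, for $n\le k$,

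$$K_k(t)\ge h(\Pi_nX_t)-h(\Pi_n(X_t-X_0))\ge\frac12\sum_{i\le n}\log\frac{\lambda_i}{C_1t},$$

with $C_1$ universal. The best choice of $n$ gives $K_k(t)\ge\frac12\sum_{i\le k}\log_+(\lambda_i/(C_1t))$. Finally,

$$-\log(1-e^{-8a})\le C\Big(e^{-8a}+\log_+\frac1{C_1a}\Big)\qquad(a>0).$$

Together with (10), this proves the lower bound in (3) and completes the proof of Theorem 1. □

## 4 PCA for convergence monitoring in large dimension

In practice, $k$ is chosen so that the retained axes explain a given share of the inertia. For log-concave targets this rule is justified.

**Theorem 2.** *Assume (A), and suppose that $\sum_{i\le k}\lambda_i\ge\alpha\,\mathrm{tr}\,\Sigma$ with $\alpha\in(0,1]$. Then, for $0<\varepsilon\le\varepsilon_0$,*

$$T_k(\varepsilon)\le T_d(\varepsilon)\le C\Big(\ell_k+\log\frac1\alpha\Big)T_k(\varepsilon).$$

*Proof.* The lower bound in (4) gives $\lambda_i\le8T_k(\varepsilon)/\log(i/\varepsilon)$ for $i\le k$. Hence

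$$\lambda_1\log\frac1\varepsilon+\sum_{i\le k}\frac{\lambda_i}i\le C\ell_kT_k(\varepsilon),\qquad\lambda_1\le3T_k(\varepsilon). \tag{11}$$

Also $\mathrm{tr}\,\Sigma\le k\lambda_1/\alpha$. Splitting the remaining sum at $i=k/\alpha$ gives

$$\sum_{i>k}\frac{\lambda_i}i\le\lambda_1\log\frac1\alpha+\frac\alpha k\,\mathrm{tr}\,\Sigma\le\lambda_1\Big(1+\log\frac1\alpha\Big).$$

Insert these bounds in the right side of (4). □

The term $\log(1/\alpha)$ is needed. For the standard Gaussian with $k=1$, we have $\alpha=1/d$, and $T_d/T_1$ is of order $\log d$ at fixed $\varepsilon$.

Chauveau and Vandekerkhove observed more than comparable times: the full and projected curves looked alike. This does happen when the discarded eigenvalues are small.

**Theorem 3.** *Assume (A). For $1\le k<d$, let $t_k=\lambda_{k+1}\log(ed/k)$. Then*

$$0\le K_d(t)-K_k(t)\le Ck\Big(\frac{t_k}t\Big)^{1/3}\qquad\text{for all }t\ge Ct_k. \tag{12}$$

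*If moreover $t_k\le c\lambda_1$ and $0<\varepsilon\le\varepsilon_0$, then*

$$1\le\frac{T_d(\varepsilon)}{T_k(\varepsilon)}\le1+\frac{Ck\ell_k}\varepsilon\Big(\frac{t_k}{\lambda_1}\Big)^{1/3}. \tag{13}$$

*Proof.* Write $X=(Z,Y)\sim f$ with $Z=\Pi_kX$, and let $\nu_z$ be the law of $Y$ given $Z=z$. Each $\nu_z$ satisfies (A) on $\mathbb R^{d-k}$. Denote by $D^z$, $N^z$ and $K^z$ its functions $D$ and $N$ and its full mean curve.

We first bound these conditional curves on average. Lemma 3 of the Appendix gives

$$\mathbb EN^Z(\beta\lambda_{k+1})\le Ck/\sqrt\beta\qquad(\beta\ge\beta_0).$$

Put $\bar D=\mathbb ED^Z$, and define

$$s_j=4^j\beta_0\lambda_{k+1},\qquad u_0=C_0\beta_0t_k,\qquad u_j=u_{j-1}+2C_0s_j.$$

Applying (7) to $\nu_z$ and averaging over $z$, we get

$$\bar D(u_0)\le Ck,\qquad\bar D(u_j)\le Ck2^{-j}+\tfrac14\bar D(u_{j-1}).$$

By induction, $\bar D(u_j)\le Ck2^{-j}$. Since $u_j\le4^{j+1}u_0$ and $\bar D$ is nonincreasing, $\bar D(u)\le Ck\sqrt{u_0/u}$ for all $u\ge u_0$. Lemma 1(ii) now gives

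$$\mathbb EK^Z(\tau)\le Ck\sqrt{u_0/\tau}\qquad(\tau\ge2u_0).$$

For the full target, (7) with $s=s_0$ gives $D(t/2)\le Ck$ for $t\ge2u_0$.

Take a partition as in (5), and let $\varphi_j=P_t\mathbf 1_{E_j}$. The chain rule for entropy reads

$$I(\Xi;X_t)=I(\Xi;\Pi_kX_t)+\mathbb E\sum_j\mathrm{Ent}_{\nu_Z}\big(\varphi_j(Z,\cdot)\big).$$

The first term is at most $K_k(t)$. For the second, apply Lemma 1(iii) to each $\nu_z$ with $m=1$, bound the partial gradient by the full one, and use Lemma 1(i). Taking the supremum over partitions, we obtain for $t,\tau\ge2u_0$

$$K_d(t)-K_k(t)\le\frac{\tau D(t/2)}t+\mathbb EK^Z(\tau)\le Ck\Big(\frac\tau t+\sqrt{\frac{u_0}\tau}\Big).$$

The choice $\tau=(2u_0)^{1/3}t^{2/3}$ proves (12).

For (13), let $T=T_k(\varepsilon)\ge\lambda_1/3$ and $T'=T_d(\varepsilon/2)$. By (4), (11) and $\sum_{i>k}\lambda_i/i\le t_k$, we have $T'\le C\ell_kT$. The function $K_d$ is finite and convex, hence continuous. So (12) gives

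$$K_d(T)\le\varepsilon+\eta,\qquad \eta=Ck(t_k/\lambda_1)^{1/3}.$$

With $\gamma=\eta/(\eta+\varepsilon/2)$, convexity yields $K_d((1-\gamma)T+\gamma T')\le\varepsilon$. Thus $T_d(\varepsilon)\le T+2\eta T'/\varepsilon$, which is (13). □

The proof of (12) applies to any fixed $k$-dimensional subspace, with $\lambda_{k+1}$ replaced by the largest variance in its orthogonal complement. It therefore covers axes estimated from an independent sample.

### 4.1 An example

The block model in Table 1 of Chauveau and Vandekerkhove (2020) has $d=50$ and covariance eigenvalues $\lambda_1=2855$, $\lambda_2=54.4$ and $\lambda_3=5$. Their PCA uses the correlation matrix, but its first two axes coincide with ours. Here $t_2\approx21$, which is less than one percent of $\lambda_1$. Their sampler and initial law differ from ours, so this is only an illustration. Theorem 3 shows that, for the mean Langevin curve, a large separation of this kind makes the two times agree without any Gaussian or block structure.

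## 5 The Random Walk Metropolis-Hastings case

Let $Q$ be the RWMH kernel with proposal $\mathcal N(x,\delta^2I)$. A chain started from a point keeps an atom there, so its divergence is infinite. We therefore decompose the target as a finite mixture,

$$f=\sum_jw_jp_j^0,\qquad p_j^0\le e^bf,\quad b\ge1,$$

and average over the starting laws $p_j^0$. For instance, these can be the normalized restrictions of $f$ to the cells of any partition into $e^b$ sets of equal mass. Let $p_j^n=p_j^0Q^n$, and let $r=\mathrm{tr}\,\Sigma/\lambda_1$ be the effective rank.

**Theorem 4.** *Assume (A), with $H\preceq LI$ and $\delta^2\le1/(Ld)$. Let $0<\varepsilon\le\varepsilon_0$. Then $\sum_jw_j\mathcal K(p_j^n,f)\le\varepsilon$ as soon as*

$$n\ge C\Big(\frac{\lambda_1}{\delta^2}\log^2\frac r\varepsilon+b\log\frac b\varepsilon\Big).$$

*Conversely, if $\sum_jw_j\mathrm{Var}_{p_j^0}(x_1)\le\lambda_1/16$, then $\sum_jw_j\mathcal K(\Pi_1p_j^n,\Pi_1f)>\varepsilon_0$ for all $n\le\lambda_1/(16\delta^2)$.*

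If $k$ components carry a share $\alpha$ of the inertia, then $r\le k/\alpha$. Suppose that the variance condition holds and that $b\log(b/\varepsilon)\le\lambda_1/\delta^2$. The projected and full convergence times then differ by a factor at most $C\log^2(k/(\alpha\varepsilon))$, in any dimension.

*Proof.* Write $\bar K(n)=\sum_jw_j\mathcal K(p_j^n,f)$. The main task is to show that, for all $\tau>0$,

$$\bar K(n)\le C_2\Big(\frac\tau{\delta^2}+b\Big)\big(\bar K(n)-\bar K(n+1)\big)+C_2K_d(\tau), \tag{14}$$

where $C_2\ge1$ is universal and $K_d$ is still the Langevin curve.

*Overlap of the kernels.* We follow Andrieu et al. (2024). Since $V(x+y)+V(x-y)-2V(x)\le L|y|^2$, one of the two moves $\pm y$ raises $V$ by at most $L|y|^2/2$. The acceptance rate at any $x$ is thus at least $\frac12e^{-L\delta^2d/2}>0.3$.

If $|x-x'|\le\delta/2$, the two proposal laws are within $0.2$ in total variation. If also $f(x)\ge f(x')$, any proposed point is accepted from $x'$ with at least its probability from $x$. Hence $Q(x,\cdot)$ and $Q(x',\cdot)$ have a common part of mass at least $1/10$. The same then holds for $Q^2$.

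*A discrete gradient.* Let $u_j=(p_j^n/f)^{1/2}$, with versions such that $u_j\le e^{b/2}$ and $\sum_jw_ju_j^2=1$ everywhere. Define $g_j\ge0$ by

$$g_j(x)^2=10\int\big(u_j(x)-u_j(y)\big)^2Q^2(x,dy).$$

Then $\sum_jw_jg_j^2\le20$. The triangle inequality in $L^2$ of the common part gives

$$|u_j(x)-u_j(x')|\le g_j(x)+g_j(x')\qquad\text{if }|x-x'|\le\delta/2. \tag{15}$$

So $g_j$ acts as a gradient at scale $\delta$, in the manner of Hajłasz (1996).

As in Miclo (1997), apply the inequality $\mathrm{Ent}(u^2)\ge\mathrm{Var}(u)$, valid for $u\ge0$, under each measure $Q(x,\cdot)$. With reversibility, and norms in $L^2(f)$, this gives

$$\sum_jw_j\|g_j\|_2^2=20\sum_jw_j\big(\|u_j\|_2^2-\|Qu_j\|_2^2\big)\le20\big(\bar K(n)-\bar K(n+1)\big). \tag{16}$$

*A Lipschitz approximation.* Drop the index $j$. Let $S_\rho(x)$ be the supremum of $(u-g)_+$ over the open ball of center $x$ and radius $\rho$. By (15), $u-g\le S_\rho\le u+g$ for $0<\rho\le\delta/2$. Put

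$$\tilde u=\frac4\delta\int_0^{\delta/4}S_\rho\,d\rho.$$

Then $|\tilde u-u|\le g$ and $0\le\tilde u\le e^{b/2}$. If $|x-x'|=\eta\le\delta/4$, then $S_\rho(x')\le S_{\rho+\eta}(x)$, whence

$$\tilde u(x')-\tilde u(x)\le\frac4\delta\Big(\int_{\delta/4}^{\delta/4+\eta}-\int_0^\eta\Big)S_\rho(x)\,d\rho\le\frac{8\eta}\delta g(x).$$

So $\tilde u$ is Lipschitz, and $|\nabla\tilde u|\le8g/\delta$ almost everywhere. Since $\sum_jw_j\tilde u_j^2\le42$, Lemma 1(iii) gives

$$\sum_jw_j\mathrm{Ent}(\tilde u_j^2)\le\frac{256\,\tau}{\delta^2}\sum_jw_j\|g_j\|_2^2+42K_d(\tau). \tag{17}$$

*Return to $u$.* We claim that

$$\mathrm{Ent}(u^2)\le2\,\mathrm{Ent}(\tilde u^2)+Cb\|g\|_2^2. \tag{18}$$

If $\|g\|_2\ge1/2$, this follows from $\mathrm{Ent}(u^2)\le b$. Otherwise $a=\|\tilde u\|_2\ge1/2$. Let $\Phi(v)=v^2\log(v^2/a^2)-v^2+a^2$. Then

$$\mathrm{Ent}(u^2)\le\int\Phi(u)f,\qquad \mathrm{Ent}(\tilde u^2)=\int\Phi(\tilde u)f.$$

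Inspection near $v/a=0$, $1$ and $\infty$ shows that $\Phi'(v)^2\le C(1+\log_+(v/a))\Phi(v)$. Thus $\sqrt\Phi$ is $C\sqrt b$-Lipschitz on $[0,e^{b/2}]$, which proves (18). Combining (16), (17) and (18) gives (14).

*Iteration.* For $y\ge\varepsilon$, choose $\tau(y)$ with $C_2K_d(\tau(y))\le y/2$. By (14), $\bar K$ goes from at most $2y$ to at most $y$ within $C(\tau(y)/\delta^2+b)$ steps. By (2), (4) and $\sum_i\lambda_i/i\le\lambda_1(2+\log r)$, we can take

$$\tau(y)\le C\lambda_1\min\{r/y,\ \log(r/\varepsilon)\}.$$

Since $\bar K(0)\le b$, summing over the levels $y=2^i\varepsilon\le b$ proves the first assertion.

*Converse.* Let $\Xi$ be the mixture label, and let $Z_n$ be the first coordinate of the resulting stationary chain. Reversibility and the inequality $1-\rho^n\le n(1-\rho)$ on $[-1,1]$ give

$$\mathbb E(Z_n-Z_0)^2\le n\,\mathbb E(Z_1-Z_0)^2\le n\delta^2.$$

For $n\le\lambda_1/(16\delta^2)$, the triangle inequality then yields $\mathbb E\,\mathrm{Var}(Z_n\mid\Xi)\le\lambda_1/4$. By Lemma 2, $I(\Xi;Z_n)\ge9/(64\kappa)>\varepsilon_0$. □

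## 6 Conclusion

Under (A), the PCA eigenvalues determine the mean Kullback curve of the Langevin diffusion, up to constants and a factor $\log\log d$ in time. Components that carry a fixed share of the inertia give its convergence time up to a factor independent of $d$. For this sampler, the divergence to be estimated can thus be taken in dimension $k$.

Several points remain open. We do not know whether the factors $\ell_d$ and $\ell_k$ can be removed. For RWMH we compare times only, with a squared logarithmic loss, and we do not treat adaptive algorithms. Finally, our results concern averages over starting positions and exact divergences. The statistical error of a nearest neighbor estimate in dimension $k$ has to be added to them.

## A Appendix: Controlling conditional covariances and matrix fields

We prove Proposition 1. Section A.2 establishes a weaker version, in which an eigenvalue $\lambda_i>s$ costs $\log(\lambda_i/s)$. To remove the logarithm, we condition on a noisy observation of the large components. Conditioning can create new directions of large variance, and Section A.1 shows that it creates few of them.

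### A.1 Conditioning on $k$ variables

The proof of the next lemma compares two sections through the deficit in Prékopa's inequality. Eldan and Klartag (2014) relate Brunn-Minkowski deficits to covariances in a similar spirit.

**Lemma 3.** *There is a universal $\beta_0\ge1$ with the following property. Let $(W,Y)$ have a positive log-concave density on $\mathbb R^k\times\mathbb R^m$, with $\mathrm{Cov}(Y)\preceq sI$. Let $n_\beta(w)$ be the number of eigenvalues of $\mathrm{Cov}(Y\mid W=w)$ that exceed $\beta s$. Then*

$$\mathbb E\,n_\beta(W)\le Ck/\sqrt\beta\qquad\text{for all }\beta\ge\beta_0.$$

*Proof.* Let $e^{-\Psi}$ be the density of $W$, so that $\Psi$ is finite and convex. At points $w'$ where $\Psi$ is differentiable, set

$$\Delta(w,w')=\Psi(w)-\Psi(w')-\nabla\Psi(w')\cdot(w-w')\ge0.$$

Integration by parts gives $\mathbb E\nabla\Psi(W)=0$ and $\mathbb E[W\cdot\nabla\Psi(W)]=k$. Hence, for an independent copy $W'$ of $W$,

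$$\mathbb E\Delta(W,W')=k. \tag{19}$$

Fix $w$ with $n=n_\beta(w)\ge1$. Let $\tilde Y$ be the projection of $Y$ on the span of the $n$ corresponding eigenvectors. This subspace is now fixed, so $(W,\tilde Y)$ has a density $e^{-F}$ with $F$ convex.

Let $\eta(w')$ be the entropy of $\tilde Y$ given $W=w'$. By (R2), and because conditioning reduces entropy,

$$\eta(w)\ge\frac n2\log(c\beta s),\qquad\mathbb E\eta(W')\le h(\tilde Y)\le\frac n2\log(2\pi es). \tag{20}$$

Let $Y_0$ and $Y_1$ have the conditional laws of $\tilde Y$ at $w'$ and $w$ respectively, coupled as in (R3). Put

$$Y_u=(1-u)Y_0+uY_1,\qquad w_u=(1-u)w'+uw,\qquad a(w')=\frac{\eta(w)-\eta(w')}n.$$

The Gibbs variational inequality and the convexity of $F$ give

$$\begin{aligned}-\Psi(w_u)&\ge h(Y_u)-\mathbb EF(w_u,Y_u)\\&\ge h(Y_u)-(1-u)\big(\eta(w')+\Psi(w')\big)-u\big(\eta(w)+\Psi(w)\big).\end{aligned}$$

By (R3), $h(Y_u)\ge\eta(w')+n\log(1-u+ue^a)$, where $a=a(w')$. Therefore

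$$(1-u)\Psi(w')+u\Psi(w)-\Psi(w_u)\ge n\big(\log(1-u+ue^a)-ua\big).$$

Divide by $u$ and let $u\to0$. This gives $\Delta(w,w')\ge n(e^a-1-a)$.

By (20), $\bar a=\mathbb Ea(W')$ satisfies $e^{\bar a}\ge c\sqrt\beta$. For $\beta_0$ large enough, Jensen's inequality yields

$$\mathbb E\Delta(w,W')\ge n(e^{\bar a}-1-\bar a)\ge c\sqrt\beta\,n_\beta(w).$$

The inequality between the two ends also holds when $n_\beta(w)=0$. Integrate it in $w$ and use (19). □

### A.2 The inequality with a logarithmic cost

We use the stochastic localization of Eldan (2013), driven only in the directions of large current variance. See Eldan (2020) for decompositions that reduce a covariance at a controlled cost, and Guan (2024) for trace functions tailored to the covariance process.

**Lemma 4.** *Assume (A), and that $H\succeq\eta I$ for some $\eta>0$. For every smooth, compactly supported symmetric matrix field with $\|M(x)\|\le1$, and every $s>0$,*

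$$\int|M|^2f\le Cs\,\mathcal E(M)+C\sum_i\log_+(\lambda_i/s).$$

*Proof.* *An inequality for vector fields.* For a smooth, compactly supported vector field $v$, let $\mathrm{div}_Vv=\mathrm{div}\,v-\nabla V\cdot v$. Integration by parts gives

$$\int vf=-\int x\,(\mathrm{div}_Vv)f,\qquad\int(\mathrm{div}_Vv)^2f=\int\Big(\sum_{i,j}\partial_iv_j\,\partial_jv_i+v^\top Hv\Big)f.$$

Hence $|\int vf|^2\le\|\Sigma\|\int(|\nabla v|^2+v^\top Hv)f$. Adding the variances of the coordinates of $v$, which (R1) controls, we get

$$\int|v|^2f\le2\kappa\|\Sigma\|\int\big(|\nabla v|^2+v^\top Hv\big)f. \tag{21}$$

By translation, this also holds for targets that are not centered. Guerini and Savo (2004) prove related bounds for forms on convex domains.

*The localization.* Let $R=8\kappa$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ below $Rs$ and to $1$ above $2Rs$. Define

$$f_t(x)\propto\exp\big(\theta_t\cdot x-\tfrac12x^\top\Gamma_tx\big)f(x),$$

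$$d\theta_t=S_t^2m_t\,dt+S_t\,dB_t,\qquad d\Gamma_t=S_t^2\,dt,\qquad\theta_0=0,\ \Gamma_0=0.$$

Here $m_t$ and $A_t$ are the mean and covariance of $f_t$, and $S_t=\chi(A_t)$. The coefficients are locally Lipschitz. We have $0\preceq\Gamma_t\preceq tI$, and the mean is $\eta^{-1}$-Lipschitz in $\theta$. So the solution exists for all times.

Itô's formula gives $df_t(x)=f_t(x)(x-m_t)\cdot S_t\,dB_t$. Thus $\int\varphi f_t$ is a bounded martingale for every bounded $\varphi$, and

$$dA_t=\sum_lT^{(l)}dB_t^l-A_tS_t^2A_t\,dt,\qquad T^{(l)}=\int(x-m_t)(x-m_t)^\top\big(S_t(x-m_t)\big)_l\,f_t.$$

Let $U$ be the image of $f_t$ under $x\mapsto A_t^{-1/2}(x-m_t)$, and let $z_l$ be the $l$-th column of $A_t^{1/2}S_t$. Then

$$\tilde T^{(l)}:=A_t^{-1/2}T^{(l)}A_t^{-1/2}=\mathbb E[UU^\top(U\cdot z_l)].$$

By Cauchy-Schwarz and (R1),

$$|\tilde T^{(l)}|^2=\mathbb E\big[(U^\top\tilde T^{(l)}U)(U\cdot z_l)\big]\le2\sqrt\kappa\,|\tilde T^{(l)}|\,|z_l|.$$

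Therefore

$$\sum_l|\tilde T^{(l)}|^2\le4\kappa\,\mathrm{tr}(A_tS_t^2). \tag{22}$$

*The potential.* Choose a smooth function $q$ on $[0,\infty)$ such that

$$0\le q(x)\le x,\qquad q(x)=x\text{ on }[0,1/R],\qquad q=0\text{ on }[1,\infty),\qquad q'\ge-2/R.$$

This is possible because $R\ge8$. Define $\phi$ on $(0,\infty)$ by $\phi(s)=0$ and $\phi'(a)=q(s/a)/s$. Then $0\le\phi(a)\le\log_+(a/s)$, and $\phi'(a)=1/a$ for $a\ge Rs$. Moreover,

$$aa'\,\frac{\phi'(a)-\phi'(a')}{a-a'}=-\frac{q(s/a)-q(s/a')}{s/a-s/a'}\le\frac2R, \tag{23}$$

with derivatives in place of the quotients when $a=a'$.

Apply Itô's formula to $\mathrm{tr}\,\phi(A_t)$, in an eigenbasis of $A_t$ with eigenvalues $a_i$. Since $\chi$ vanishes below $Rs$, the first-order drift is

$$-\sum_i\phi'(a_i)a_i^2\chi(a_i)^2=-\mathrm{tr}(A_tS_t^2).$$

By the second derivative formula for trace functions, (22) and (23), the second-order drift is

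$$\frac12\sum_{l,i,j}\frac{\phi'(a_i)-\phi'(a_j)}{a_i-a_j}\,a_ia_j\big(\tilde T^{(l)}_{ij}\big)^2\le\frac12\mathrm{tr}(A_tS_t^2).$$

So $\mathrm{tr}\,\phi(A_t)+\frac12\int_0^t\mathrm{tr}(A_uS_u^2)\,du$ is a nonnegative local supermartingale. It follows that

$$\mathbb E\int_0^\infty\mathrm{tr}(A_uS_u^2)\,du\le2\sum_i\log_+(\lambda_i/s). \tag{24}$$

*Stopping.* Let $\zeta=\inf\{t\ge0:\|A_t\|\le2Rs\}$. Before $\zeta$, the integrand in (24) is at least $2Rs$, so $\zeta<\infty$ almost surely. At all times $Rs\,\mathrm{tr}(S_u^2)\le\mathrm{tr}(A_uS_u^2)$. Hence

$$Rs\,\mathbb E\,\mathrm{tr}\,\Gamma_\zeta\le2\sum_i\log_+(\lambda_i/s).$$

The potential of $f_\zeta$ has Hessian $H+\Gamma_\zeta$. Apply (21) under $f_\zeta$ to each column of $M$. Since $\mathrm{tr}(M\Gamma_\zeta M)\le\mathrm{tr}\,\Gamma_\zeta$,

$$\int|M|^2f_\zeta\le4\kappa Rs\Big(\int\big(|\nabla M|^2+\mathrm{tr}(MHM)\big)f_\zeta+\mathrm{tr}\,\Gamma_\zeta\Big).$$

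Take expectations and use optional stopping. □

### A.3 Proof of Proposition 1

Suppose first that $V$ is strongly convex and that $M$ is smooth with compact support. Let $k=N(s)$. If $k=0$, Lemma 4 is the claim.

Otherwise, take $X\sim f$ and an independent standard Gaussian vector $\xi$ in $\mathbb R^k$. Put

$$W=\Pi_kX+\sqrt s\,\xi,\qquad Y=X-(W,0)\in\mathbb R^d.$$

The pair $(W,Y)$ is an invertible linear image of $(X,\xi)$, so it has a positive log-concave density. Also

$$\mathrm{Cov}(Y)=\mathrm{diag}(s,\dots,s,\lambda_{k+1},\dots,\lambda_d)\preceq sI,\qquad\mathrm{Cov}(Y\mid W)=\mathrm{Cov}(X\mid W).$$

By Lemma 3, the eigenvalues $a_i(W)$ of $\mathrm{Cov}(X\mid W)$ satisfy

$$\mathbb E\sum_i\log_+\frac{a_i(W)}{\beta_0s}=\int_{\beta_0}^\infty\mathbb E\,n_\beta(W)\frac{d\beta}\beta\le Ck.$$

Given $W=w$, the potential of $X$ is $V(x)+|\Pi_kx-w|^2/(2s)$, up to a constant. Because $\|M\|\le1$, the added term contributes at most $2k/s$ to the energy of $M$. Apply Lemma 4 to this conditional law at scale $\beta_0s$, and average over $W$:

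$$\int|M|^2f\le C\beta_0s\big(\mathcal E(M)+2k/s\big)+Ck.$$

This is the required inequality.

For general $V$, apply it at scale $2s$ to the density proportional to $e^{-V(x)-\eta|x|^2/2}$, and let $\eta\to0$. The covariance converges to $\Sigma$, so for small $\eta$ at most $N(s)$ of its eigenvalues exceed $2s$.

Finally, cutoff and mollification preserve the bound $\|M\|\le1$, and $\mathcal E$ is continuous on $H^1(f)$ because $H$ is bounded. The inequality therefore extends to every $M$ in the statement. □
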